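\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Br}{\mathrm{Br}}

\title{Multi-group Agnostic PAC Learnability\\ Beyond Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-group learner must find one predictor that competes with a benchmark class $\cH$ on every group in an overlapping collection $\G$. A loss is \emph{compatible} if such a predictor always exists. For binary outcomes, Rothblum and Yona showed that compatibility implies learnability, assuming unambiguity and uniform convergence. We show that this fails for general outcomes: there is a loss satisfying all of their conditions for which no finite sample suffices, even with two groups and two benchmarks. The obstruction is the violation of a Bell inequality.

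We then characterize learnability over arbitrary countable outcome spaces. A loss that has uniform convergence and is uniformly continuous in the predictions is learnable if and only if it remains compatible when the outcomes of different individuals may have \emph{no-signaling} correlations. Whenever any finite sample bound holds, $O(\log|\G||\cH|)$ samples suffice at fixed accuracy. As a consequence, ordinary compatibility is enough for every such loss that ignores the features or is semi-algebraic.
\end{abstract}

\section{Introduction}

Many predictions about people concern outcomes that are not a single bit: the length of a hospital stay, the amount repaid on a loan, the time until a relapse. As in classification, a predictor can serve the population well and a subgroup poorly. Multi-group agnostic learning \cite{BL,RY} addresses this concern. Given a collection $\G$ of groups and a class $\cH$ of benchmarks, it asks for one predictor that, on each group, is nearly as good as that group's best benchmark.

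For example, suppose that two clinics share some patients, and each has a model that suits its own population. A common model must resolve their disagreements on the shared patients without harming either clinic. This can be done if the loss is \emph{decomposable}, meaning an average of individual losses. Many losses are not: they measure calibration, compare pairs of people, or summarize the tail of an error distribution. For these, a common model may not exist. Even if it exists, it may be impossible to find from data.

Rothblum and Yona \cite{RY} distinguished these two difficulties. They called a loss \emph{compatible} if a common model always exists, and asked whether compatibility can be separated from learnability. For binary outcomes, and under two natural conditions on the loss, they answered that it cannot. Their learner fits a generative model that draws each individual's outcome independently, makes it indistinguishable from the truth \cite{OI}, and then optimizes for the model. One might expect the restriction to binary outcomes to be a technicality, since for bounded decomposable losses the outcome space plays no role. We show that it is essential, and identify what replaces compatibility without it.

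\subsection{Our contributions}

We study two questions for general outcome spaces.
\begin{enumerate}
\item If a multi-group predictor always exists, and its loss can be estimated from samples, can it be learned?
\item If not, which losses are learnable, and how does the cost grow with $\G$ and $\cH$?
\end{enumerate}
Our results concern \emph{regular} losses: those with uniform convergence that are uniformly continuous in the predictions.
\begin{enumerate}
\item \textbf{A separation} (Theorem~\ref{thm:sep}). There is a compatible, unambiguous loss, estimable from $O(1/\eps^2)$ samples, that is not learnable for two groups and two constant benchmarks. Its outcomes let a two-sample test certify that a label is a deterministic function of the features, while revealing nothing about that function on unseen individuals.

\item \textbf{A characterization} (Theorem~\ref{thm:main}). Call a joint law for the outcomes of a large population \emph{no-signaling} if the outcomes of bystanders do not help predict the loss on a small random set of individuals. A regular loss is learnable exactly when all such laws admit a nearly optimal common predictor. This is again a pure existence condition. The theorem also gives a gap: any finite sample bound, however fast it grows with $|\G|$ and $|\cH|$, can be improved to a logarithmic one.

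\item \textbf{Losses for which compatibility suffices} (Theorems~\ref{thm:classes}--\ref{thm:exp}). Compatibility implies learnability for \emph{anonymous} losses, which see only predictions and outcomes, and for \emph{tame} losses, which include the semi-algebraic ones. For anonymous Lipschitz losses, unambiguity gives polynomial sample complexity. Without it the cost can be superpolynomial.
\end{enumerate}

\begin{figure}[h]
\centering
\begin{tabular}{ll}
\toprule
compatible regular loss & sample complexity\\
\midrule
anonymous, Lipschitz, unambiguous & polynomial $\times\ \log|\G||\cH|$\\
anonymous or tame & $C\log|\G||\cH|$, where $C$ can be superpolynomial\\
general, even Lipschitz and unambiguous & can be infinite\\
\bottomrule
\end{tabular}
\caption{What compatibility implies over an arbitrary countable outcome space.}
\end{figure}

\subsection{Related work}

Most work following \cite{BL,RY} improves rates and algorithms for decomposable losses \cite{TH,ZHB,BDH,Oko}. Among non-decomposable objectives, multicalibration \cite{HKRR} has been extended to richer outcomes, including moments \cite{JLPRV} and statistics that behave linearly under mixtures \cite{BB}. Closest to our positive results, Noarov and Roth \cite{NR} show that, under mild conditions, a continuous scalar statistic can be multicalibrated exactly when it is elicitable. Their argument uses convexity of level sets \cite{SPWZ}. Our Theorem~\ref{thm:poly} uses the same idea, together with the online method of \cite{LNPR,HJZ}. These works concern calibration for a given statistic. Our characterization concerns arbitrary regular losses, which may depend on features and need not have a unique optimal prediction.

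The separation uses the CHSH inequality \cite{CHSH} and the correlations of Popescu and Rohrlich \cite{PR}. It has an analogue in multiclass learning, where product structures govern learnability for finite label sets, and pseudo-cubes do so for infinite ones \cite{DS,BCDMY}. The characterization uses two known techniques: conditioning on random observations to remove correlations \cite{Mon,RT}, and weak regularity \cite{FK} with partitions defined by random anchors, in the spirit of \cite{AT}. We prove the versions that we need.

\paragraph{Discussion.} We allow randomized predictors and fractional group membership. The lower bounds do not depend on this choice: they use ordinary subsets, have deterministic optimal predictors, and hold against randomized ones. The losses in those bounds are built for the purpose, and Theorem~\ref{thm:classes} shows that broad natural families avoid the infinite separation. The general learner is information-theoretic, and its dependence on the accuracy need not be polynomial. Theorem~\ref{thm:exp} shows that no general polynomial bound is possible.

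\paragraph{Organization.} Section~\ref{sec:prelim} gives the definitions, Section~\ref{sec:sep} the separation, and Section~\ref{sec:main} the characterization. Section~\ref{sec:suff} treats anonymous and tame losses. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\textbf{Setup and notation.} The feature space $X$ is countably infinite and the outcome space $Y$ is countable; examples are rational vectors and finite strings. Elements of $Z=X\times Y$ are \emph{records}. Predictions lie in a set $A$, which is either finite or $[0,1]$. We write $\Delta(\cdot)$ for the distributions on a set and $\TV$ for total variation distance.

A predictor is a map $h:X\to\Delta(A)$, and a group is a map $g:X\to[0,1]$. For $D\in\Delta(Z)$, the mass of $g$ is $D(g)=\E_D\,g(x)$, and $D_g(x,y)=g(x)D(x,y)/D(g)$. The collections $\G$ and $\cH$ are finite and nonempty.

\subsection{General loss functions}

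A loss is a map $L:\Delta(Z\times A)\to[0,1]$. We write $L_D(h)$ for its value on the law of $(x,y,a)$, where $(x,y)\sim D$ and $a\sim h(x)$. For $z\in Z^k$ and $a\in A^k$, the \emph{sample loss} $\ell(z,a)$ is the value of $L$ on the empirical distribution of the $k$ pairs $(z_j,a_j)$.

\begin{definition}[Regular losses]
A loss is \emph{regular} if the following hold for every $\eps>0$.
\begin{itemize}
\item \emph{Uniform convergence.} There is $k(\eps)\ge2$ such that $\E_{\nu^k}|\ell(z,a)-L(\nu)|\le\eps$ for all $\nu$ and all $k\ge k(\eps)$.
\item \emph{Continuity.} If $A=[0,1]$, there is $\rho>0$ such that moving each prediction by at most $\rho$, under any coupling, changes $L$ by at most $\eps$.
\end{itemize}
The loss is $\lambda$-\emph{Lipschitz}, for $\lambda\ge1$, if one can take $\rho=\eps/\lambda$.
\end{definition}

\begin{definition}[Unambiguity, after \cite{RY}]
A loss is \emph{unambiguous} if, whenever $D$ is supported on one individual $x$, exactly one choice of $h(x)$ minimizes $L_D(h)$, and that choice is a point mass.
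\end{definition}

\subsection{Compatibility and learnability}

A predictor $h$ is $(\eps,\gamma)$-\emph{competitive} for $(D,\G,\cH)$ if
\[
L_{D_g}(h)\le L_{D_g}(h')+\eps\qquad\text{for all }h'\in\cH\text{ and all }g\in\G\text{ with }D(g)\ge\gamma .
\]

\begin{definition}[Compatibility]
$L$ is \emph{compatible} if an $(\eps,\gamma)$-competitive predictor exists for all $D,\G,\cH$ and all $\eps,\gamma\in(0,1)$.
\end{definition}

\begin{definition}[Learnability]
$L$ is \emph{learnable} if there is a finite function $m(\eps,\delta,\gamma,|\G|,|\cH|)$ with the following property. For all $\eps,\delta,\gamma\in(0,1)$ and all $\G,\cH$, some algorithm, given $m$ i.i.d.\ records from any $D$, outputs an $(\eps,\gamma)$-competitive predictor with probability at least $1-\delta$.
\end{definition}

Unlike \cite{RY}, we do not build a rate into the definition. We also use a weaker notion, in which the learner knows the feature marginal and has a correct prior.

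\begin{definition}[Learnability on average]
$L$ is \emph{learnable on average} if for all $\eps,\gamma,N$ there is $m$ with the following property. Let $|\G|,|\cH|\le N$, and let $D$ be drawn from a countably supported prior on distributions with a common feature marginal. Then some algorithm, which may depend on $\G$, $\cH$ and the prior, outputs an $(\eps,\gamma)$-competitive predictor from $m$ records with probability at least $1/2$.
\end{definition}

\section{Compatibility $\not\Rightarrow$ Learnability via a Bell inequality}\label{sec:sep}

\begin{theorem}\label{thm:sep}
For a countable $Y$ and $A=[0,1]$, there is a compatible, unambiguous, $O(1)$-Lipschitz regular loss with $k(\eps)=O(1/\eps^2)$ that is not learnable. The failure occurs with two ordinary groups, two constant benchmarks, $\eps=10^{-4}$, $\delta=1/2$ and $\gamma=2/3$. Instances that use only $K$ outcomes already require $\Omega(\log K)$ samples.
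\end{theorem}

Let $U$ be countable. A \emph{card} is a triple $(u,b,w)$, where $u\in U$, $b$ is a bit, and $w:U\to\{0,1\}$ has finite support. Two cards $(u,b,w)$ and $(u',b',w')$ \emph{clash} if
\[
u=u'\text{ and }b\ne b',\qquad\text{or}\qquad u\neq u'\text{ and }w(u')\oplus w'(u)\ne bb'.
\]
For a distribution on cards, let $v$ be the probability that two independent cards clash.

\begin{lemma}[Noise causes clashes]\label{lem:bell}
Let $s(u)=\min_{\beta}\Pr[b=\beta\mid u]$. Every distribution on cards satisfies $(\E\, s(u))^2\le v$.
\end{lemma}

\begin{lemma}[Cards can hide the bits]\label{lem:pr}
Let $V\subseteq U$ be finite, and let $(b_u)_{u\in V}$ be independent bits. They can be extended to random cards $(u,b_u,w_u)$ such that no two clash and, for each $I\subseteq V$, the bits in $I$ are independent of the cards outside $I$.
\end{lemma}

We take $u$ to be the feature and $(b,w)$ the outcome. By Lemma~\ref{lem:bell}, the best predictor of $b$ has squared error at most $\sqrt v$. A loss can therefore penalize any error above $\sqrt v$ and remain compatible. By Lemma~\ref{lem:pr}, nature can have $v=0$ while every learner has constant error. We let one group avoid the penalty by predicting $0$ everywhere, and another by predicting $1$. A common predictor cannot use both escapes, so it must predict $b$. Appendix~\ref{app:sep} gives the details.

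\section{No-signaling compatibility $\iff$ Learnability}\label{sec:main}

In this example, the learner's uncertainty is not described by a separate outcome distribution for each individual. Each unseen bit is uniform, yet the unseen cards are certain not to clash. We extend compatibility to cover uncertainty of this kind.

A \emph{box} $B$ of size $n$ consists of a list $x_1,\dots,x_n\in X$, with repetitions allowed, and a random vector $y\in Y^n$. Put $z_i=(x_i,y_i)$, and let $D_y$ be the empirical distribution of these records. The mass of a group is $\frac1n\sum_i g(x_i)$, and
\[
L_{B,g}(h)=\E_y\,L_{(D_y)_g}(h).
\]
For $I\in[n]^k$, let $z_I$ be the records at the positions in $I$, and $y_{-I}$ the outcomes at all other positions.

\begin{definition}[No-signaling]
A box is $t$-\emph{no-signaling} for $L$ if $n\ge t$ and, for every $k\le t$ and uniformly random $I\in[n]^k$,
\begin{equation}\label{eq:ns}
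\E_{I,y}\ \sup_{a\in A^k}\Big|\,\E_y[\ell(z_I,a)\mid y_{-I}]-\E_y[\ell(z_I,a)]\,\Big|\le\frac1t .
\end{equation}
\end{definition}

\begin{definition}[No-signaling compatibility]
$L$ is \emph{no-signaling compatible} if for all $\eps,\gamma\in(0,1)$ there is $t$ such that every $t$-no-signaling box has a predictor $h$ with
\[
L_{B,g}(h)\le L_{B,g}(h')+\eps
\]
for all groups $g$ of mass at least $\gamma$ and all predictors $h'$.
\end{definition}

If the $y_i$ are independent, the left side of \eqref{eq:ns} is zero, and a large box has nearly the same losses as the ordinary distribution $\E_y D_y$. Compatibility already handles these boxes. The hard instances of Theorem~\ref{thm:sep} also give boxes for which the left side of \eqref{eq:ns} is zero, but which have no good common predictor. Our main theorem says that such boxes are the only obstruction to learning.

\begin{theorem}\label{thm:main}
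For a regular loss $L$, the following are equivalent.
\begin{enumerate}
\item $L$ is learnable from $C_L(\eps,\delta,\gamma)\log(2|\G||\cH|)$ samples, for some finite function $C_L$.
\item $L$ is learnable.
\item $L$ is learnable on average.
\item $L$ is no-signaling compatible.
\end{enumerate}
\end{theorem}

The implications $1\Rightarrow2\Rightarrow3$ are immediate. The theorem therefore follows from two lemmas, proved in Appendices~\ref{app:nec} and~\ref{app:suf}.

\begin{lemma}\label{lem:nec}
A regular loss that is learnable on average is no-signaling compatible.
\end{lemma}

\begin{lemma}\label{lem:suf}
A regular, no-signaling compatible loss satisfies item 1 of Theorem~\ref{thm:main}.
\end{lemma}

\subsection{Overview of Lemma~\ref{lem:nec}}

A learner handles finitely many groups and sees some outcomes. We need a predictor that handles all groups and sees none. Weak regularity reduces all groups and benchmarks to a family whose size is independent of the box. We run the learner on that family. It reads a bounded number of outcomes, so by \eqref{eq:ns} its output has nearly the same loss on the realized population as on the box. Some fixed output is therefore good for the box.

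\subsection{Overview of Lemma~\ref{lem:suf}}

By the minimax theorem, we may assume a prior on $D$. After a suitable number of records, a further block barely changes the posterior expectation of the sample loss on fresh individuals. The posterior law of a fresh population is then a no-signaling box, and so it has a good predictor. Weak regularity extends this predictor to all of $X$.

Finally, suppose that the posterior badly misjudged the loss of some benchmark, or of our predictor, on some group. Then $O(\log|\G||\cH|)$ further records would expose the error. This is impossible, since a block of that length barely changes the posterior expectation.

\section{When compatibility suffices}\label{sec:suff}

\begin{definition}
A loss is \emph{anonymous} if $L(\nu)$ depends only on the law of $(y,a)$. It is \emph{tame} if, for all $k$ and $a\in A^k$, the class $\{z\mapsto\ell((z,w),a):w\in Z^{k-1}\}$ has finite pseudo-dimension.
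\end{definition}

Calibration errors, rank correlations and risk measures of the prediction error are anonymous. If features and outcomes are real vectors, and each $k$-sample loss is computed by a bounded number of arithmetic operations and comparisons, then the loss is tame \cite{GJ}.

\begin{theorem}\label{thm:classes}
A compatible regular loss that is anonymous or tame is learnable from $C_L(\eps,\delta,\gamma)\log(2|\G||\cH|)$ samples.
\end{theorem}

By Theorem~\ref{thm:main}, it is enough to prove learnability on average, with no control on the dependence on $\G$ and $\cH$. We do this in Appendix~\ref{app:classes}. The next two results, proved in Appendix~\ref{app:rates}, concern the dependence on the other parameters.

\begin{theorem}\label{thm:poly}
Let $A=[0,1]$. A compatible, anonymous, unambiguous, $\lambda$-Lipschitz regular loss is learnable from
\[
O\!\left(\frac{\lambda^4\,k(c\eps)^6}{\eps^{10}\gamma^2}\,\log\frac{2\lambda|\G||\cH|}{\eps\delta}\right)
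\]
samples, where $c>0$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{thm:exp}
For every $d\ge10$ there is a compatible, anonymous, $O(d^3)$-Lipschitz regular loss with $A=[0,1]$ and $k(\eps)=O(d^4/\eps^2)$ that requires more than $2^{d-1}$ samples when $|\G|=2d$, $|\cH|=2$, $\eps=1/(26d^2)$ and $\delta=\gamma=1/2$.
\end{theorem}

\appendix

\section{Proof of Theorem~\ref{thm:sep} (the separation)}\label{app:sep}

\begin{proof}[Proof of Lemma~\ref{lem:bell}]
It suffices to show that $\Pr[\text{clash}\mid u,u']\ge s(u)s(u')$. If $u=u'$, the probability is $2s(u)(1-s(u))\ge s(u)^2$.

Suppose $u\neq u'$ and $s(u)s(u')>0$. Independently draw $w_0,w_1$ from the laws of $w$ given $(u,0)$ and $(u,1)$, and draw $w'_0,w'_1$ in the same way for $u'$. The four equations $w_b(u')\oplus w'_{b'}(u)=bb'$ cannot all hold, since their sum modulo $2$ reads $0=1$. Hence the four conditional clash probabilities sum to at least $1$. Each pair $(b,b')$ has probability at least $s(u)s(u')$.
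\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pr}]
For each pair of distinct $u,u'\in V$, independently choose $(w_u(u'),w_{u'}(u))$ uniformly among the two pairs of bits whose parity is $b_ub_{u'}$. Set all other entries to $0$. No two cards clash. For $u\notin I$ and $u'\in I$, the cards outside $I$ contain only one of these two bits, and that bit is uniform. Thus their conditional law given all the $b$'s does not depend on the bits in $I$.
\end{proof}

\paragraph{The loss.} Let $X=U=\mathbb N\cup\{x_-,x_+\}$. Let $Y$ consist of the pairs $(b,w)$, so that records are cards. For $\nu\in\Delta(Z\times[0,1])$ define
\[
\Br=\E(a-b)^2,\qquad e=\Pr[x=x_-]\,\E[a]+\Pr[x=x_+]\,\E[1-a],
\]
\[
L(\nu)=\tfrac12\Big((\Br^2-v)_+\cdot e+10^{-4}\,\Br\Big)\in[0,1].
\]
This is an $O(1)$-Lipschitz function of four bounded means and of $v$. On $k$ samples, the empirical value of $v$ has bias at most $1/k$ and bounded differences $2/k$. By McDiarmid's inequality $k(\eps)=O(1/\eps^2)$, and $O(\log(2|\cH|/\delta)/\eps^2)$ samples give uniform convergence over any finite class, as required in \cite{RY}. The loss is also $O(1)$-Lipschitz in the predictions.

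For any $D$, the predictor $p(x)=\Pr[b=1\mid x]$ uniquely minimizes $\Br$ on the support of $D$. Its value is $\E[p(1-p)]\le\E\, s(x)\le\sqrt v$, so the first term of $L$ vanishes. Thus $p$ uniquely minimizes $L_D$, which gives unambiguity. Passing from $D$ to $D_g$ does not change $p$, so $p$ is optimal on every group, which gives compatibility.

\paragraph{The lower bound.} Fix $n\ge1000$. Give mass $1/3$ to each of $x_-$ and $x_+$, and mass $1/(3n)$ to each $i\in[n]$. Let the bits $b_i$ be uniform, let $b_{x_-}=b_{x_+}=0$, and draw cards as in Lemma~\ref{lem:pr}. This defines a random distribution $D$ with deterministic outcomes, all in a fixed set of size $2^{n+3}$. Take $g_\pm=[n]\cup\{x_\pm\}$, and let $\cH$ consist of the constants $0$ and $1$.

On both groups $v=0$. The constant $0$ has $e=0$ on $g_-$, and the constant $1$ has $e=0$ on $g_+$. So each group has a benchmark with loss at most $10^{-4}/2$.

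Let $h$ be learned from at most $n/2$ records. Given the sample and $h$, the bits of the unseen $i\in[n]$ are independent and uniform. For these $i$, the variables $\E_{a\sim h(i)}(a-b_i)^2\in[0,1]$ are independent and have mean at least $1/4$. By Hoeffding's inequality, their sum is at least $n/10$ with probability at least $1-\exp(-n/800)>1/2$. In that event $\Br\ge1/20$ on both groups.

If $\bar a$ is the mean prediction on $[n]$, then $e\ge\bar a/4$ on $g_-$ and $e\ge(1-\bar a)/4$ on $g_+$. One group therefore has loss at least $\frac12\cdot\frac1{400}\cdot\frac18=\frac1{6400}$, which exceeds its benchmark by more than $10^{-4}$. By averaging, the learner fails with probability greater than $1/2$ on some fixed $D$. Since $n$ is arbitrary, the theorem follows. \qed

\section{Approximation and weak regularity}\label{app:tools}

From now on, $O(\eps)$ hides only absolute constants, which are removed by rescaling $\eps$. Three facts follow from regularity of $L$.

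\paragraph{Total variation.} Comparing the expectations of $\ell$ on $k(\eps)$ samples gives
\begin{equation}\label{eq:tv}
|L(\nu)-L(\nu')|\le2\eps+k(\eps)\,\TV(\nu,\nu')\qquad\text{for every }\eps>0 .
\end{equation}
In particular, $L$ is uniformly continuous in total variation.

\paragraph{Discretization.} There is a finite $A_0\subseteq A$ such that rounding predictions to $A_0$ changes $L$ by at most $\eps$. We may further round each $h(x)$ to a finite $\theta$-net of $\Delta(A_0)$, and each $g(x)$ up to a multiple of $\theta$, where $1/\theta$ is an integer. If $D(g)\ge\gamma$, this moves the joint law by $O(\theta/\gamma)$ in total variation. So for a small $\theta=\theta(\eps,\gamma)$, \emph{discretizing} $g$, $h$ or both changes $L_{D_g}(h)$ by $O(\eps)$.

\paragraph{Polynomial form.} Let $k=k(\eps)$. The \emph{weight} of a pair $(g,h)$ is
\[
f_{g,h}(x,a)=g(x)\Pr[h(x)\text{ rounds to }a],\qquad a\in A_0 .
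\]
For $x\in X^k$ and $a\in A_0^k$, write $f^{\otimes}(x,a)=\prod_jf(x_j,a_j)$. Note that $\sum_af^\otimes(x,a)\le1$. Set $\langle\ell,f\rangle_D=\E_{z\sim D^k}\sum_a\ell(z,a)f^\otimes(x,a)$. Then
\begin{equation}\label{eq:poly}
\big|L_{D_g}(h)-\langle\ell,f_{g,h}\rangle_D/D(g)^k\big|\le2\eps .
\end{equation}

A \emph{kernel} is a map $\kappa:X^k\times A_0^k\to[0,1]$ that is invariant under permutations of the pairs $(x_j,a_j)$. For $\mu\in\Delta(X)$, define $\langle\kappa,f\rangle_\mu$ in the same way, and put
\[
\Phi_\mu(g,h)=\langle\kappa,f_{g,h}\rangle_\mu/\mu(g)^k .
\]
Given a partition of $X$, a bar denotes averaging over each cell under $\mu$, with an arbitrary constant value on null cells. A group or predictor is \emph{flat} if it is constant on each cell. The partition is $\zeta$-\emph{regular} for $(\kappa,\mu)$ if $|\langle\kappa,f\rangle_\mu-\langle\kappa,\bar f\rangle_\mu|\le\zeta$ for all weights $f$.

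\begin{lemma}\label{lem:reg}
For all $k,|A_0|,\zeta$ there are $T,Q$ such that the following holds. For every kernel $\kappa$, there is a map from $T$-tuples of individuals, called anchors, to partitions of $X$ with at most $Q$ cells. For every $\mu$, i.i.d.\ anchors from $\mu$ give a $\zeta$-regular partition for $(\kappa,\mu)$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
Take $T=s(k-1)$, and view the anchors as $w_1,\dots,w_s\in X^{k-1}$. Write $\kappa_{w,a}(x)=\kappa((x,w),a)$. Split $[0,1]$ into $s$ equal intervals, and classify $x$ by the intervals containing the numbers $\kappa_{w_i,a}(x)$. There are at most $Q=s^{s|A_0|^k}$ cells.

Let $C_a(x,x')=\E_{w\sim\mu^{k-1}}[\kappa_{w,a}(x)\kappa_{w,a}(x')]$, and let $\hat C_a$ be the corresponding average over $w_1,\dots,w_s$. Put $\xi_a=\E_{x,x'\sim\mu}|C_a-\hat C_a|$. The expectation of $\xi_a$ over the anchors is at most $s^{-1/2}$. If $\phi:X\to[-1,1]$ has mean zero on every cell, then $|\E_\mu[\phi\,\kappa_{w_i,a}]|\le1/s$ for all $i$. Hence
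\[
\E_w\big(\E_\mu[\phi\,\kappa_{w,a}]\big)^2=\E_{x,x'}[\phi(x)\phi(x')C_a(x,x')]\le s^{-2}+\xi_a .
\]
Replace $f$ by $\bar f$ one coordinate at a time. At coordinate $j$, use symmetry and apply this bound to $\phi=f(\cdot,a_j)-\bar f(\cdot,a_j)$; the other factors lie in $[0,1]$. For all $f$ at once, the total change is at most $k\sum_a(s^{-2}+\xi_a)^{1/2}$. This has expectation at most $2k|A_0|^ks^{-1/4}$, which is at most $\zeta^2$ for large $s$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:flat}
Suppose a partition is $\zeta$-regular for $(\kappa,\mu)$, where $\zeta\le\eps\gamma^k$. Consider only groups with $\mu(g)\ge\gamma$.
\begin{enumerate}
\item If $g$ is flat, then $|\Phi_\mu(g,h)-\Phi_\mu(g,\bar h)|\le\eps$ for every $h$.
\item Suppose $h$ is flat and $\Phi_\mu(g,h)\le\Phi_\mu(g,h')+\alpha$ for all flat $g,h'$. Then the same holds for all $g,h'$ with $\alpha+2\eps$ in place of $\alpha$.
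\end{enumerate}
\end{lemma}

\begin{proof}
For flat $g$ we have $\overline{f_{g,h}}=f_{g,\bar h}$, which gives item 1. For flat $h$ we have $\overline{f_{g,h}}=f_{\bar g,h}$. For arbitrary $h'$ we have $\overline{f_{g,h'}}=f_{\bar g,h''}$, where $h''$ is the $g$-weighted average of $h'$ on each cell. Since $\mu(\bar g)=\mu(g)$, item 2 follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:nec} (learnability $\to$ no-signaling compatibility)}\label{app:nec}

Fix $\eps,\gamma$, and take $k,A_0$ as in Appendix~\ref{app:tools}. Let $\zeta=\eps\gamma^k$, and take $Q$ from Lemma~\ref{lem:reg}. Let $N$ bound the numbers of discretized flat groups and predictors on a partition with $Q$ cells. Let $m$ be the sample size for learning on average with parameters $\eps,\gamma,N$. None of these numbers depends on a box.

Let $B$ be $t$-no-signaling, with $t\ge k$ to be chosen, and let $\mu$ be the empirical distribution of its features. Define $\kappa(x,a)$ as the average of $\E_y\ell(z_I,a)$ over the tuples $I$ with $x_I=x$, and as $0$ if there are none. By \eqref{eq:poly},
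\begin{equation}\label{eq:box}
|\Phi_\mu(g,h)-L_{B,g}(h)|\le2\eps\qquad\text{whenever }\mu(g)>0 .
\end{equation}
Fix a $\zeta$-regular partition with at most $Q$ cells. Let $\G$ and $\cH$ be its discretized flat groups and predictors. Draw $y$ from the box, and run the learner for the prior $D_y$ on the records $z_J$, where $J$ is uniform in $[n]^m$. Call its output $h$.

\paragraph{The sample does not change the losses.} Fix $g\in\G$. Let $f=f_{g,h''}$, where $h''$ is either $h$ or a fixed member of $\cH$. Define
\[
R(I)=\sum_af^\otimes(x_I,a)\big(\ell(z_I,a)-\E_y\ell(z_I,a)\big)\in[-1,1],
\]
\[
\Delta_f=\E_IR(I)=\langle\ell,f\rangle_{D_y}-\langle\kappa,f\rangle_\mu .
\]
Then $\E\Delta_f^2=\E[R(I)R(I')]$, where $I,I'$ are independent and uniform. Fix $I,I',J$ and the learner's coins. If $I$ is disjoint from $I'$ and $J$, then $f$ and $R(I')$ are functions of $y_{-I}$. Conditioning on $y_{-I}$ in this case, and using \eqref{eq:ns}, gives
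\[
\E\Delta_f^2\le\frac1t+\frac{k(m+k)}n\le\frac{1+k(m+k)}t .
\]
Choose $t>2N(N+1)(1+k(m+k))/\zeta^2$. By Markov's inequality and a union bound, all these $|\Delta_f|$ are at most $\zeta$ with probability greater than $1/2$.

\paragraph{A predictor for the box.} The learner succeeds with probability at least $1/2$, so both events hold for some run. Fix its output $h$. By \eqref{eq:poly},
\[
\Phi_\mu(g,h)\le\Phi_\mu(g,h')+O(\eps)
\]
for all $h'\in\cH$ and all $g\in\G$ of mass at least $\gamma$. By discretization and \eqref{eq:box}, this extends to all flat $h'$ and all flat $g$ of mass at least $\gamma$. By Lemma~\ref{lem:flat}, the predictor $\bar h$ satisfies it for all $h'$ and all $g$ of mass at least $\gamma$. A last use of \eqref{eq:box} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:suf} (no-signaling compatibility $\to$ learnability)}\label{app:suf}

Fix $\eps,\gamma,\G,\cH$. Let $\mathrm{reg}(D,h)\in[0,1]$ be the least $\alpha\ge0$ for which $h$ is $(\alpha,\gamma)$-competitive. We first show that, for every finitely supported prior on $D$, some learner has expected regret $O(\eps)$. The feature marginal $\mu$ of $D$ may vary under the prior.

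\paragraph{Parameters.} Let $k=k(\eps)$ and $\zeta=\eps(\gamma/2)^k$. Let $t$ witness no-signaling compatibility at $(\eps,\gamma/2)$. Increasing $t$ only shrinks the set of boxes, so assume $t\ge k$. Choose $A_0$ so that rounding changes $L$ by at most $\min(\eps,1/(4t))$, and take $T,Q$ from Lemma~\ref{lem:reg}. Choose $\eta>0$ and an integer $n_1\ge t$ such that
\[
\eta\le\eps\zeta^2,\qquad T^2/n_1\le\eps,\qquad \omega:=2\eta+t^2/n_1\le\frac{\eps}{2t^2+1/\zeta},
\]
with $n_1$ also large enough for Step 3. None of these parameters depends on $\G$, $\cH$ or the prior. Finally, set
\[
s=\Big\lceil\frac8{\zeta^2}\ln\frac{2|\G|(|\cH|+1)}\eps\Big\rceil,\qquad n=n_1+ks+k,\qquad r=\Big\lceil\frac{t|A_0|^t}{\eta^2}\Big\rceil .
\]
The learner uses at most $m=rn$ records, which is logarithmic in $|\G||\cH|$.

\paragraph{Step 1: a sample after which little is learned.} Draw $D$ from the prior. All records below are i.i.d.\ from $D$. For each $j\le t$, let $z'=(x',y')$ denote $j$ fresh records, and define
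\[
V(M)=\sum_{j\le t}\sum_{a\in A_0^j}\E\Big[\E[\ell(z',a)\mid x',z_1,\dots,z_M]^2\Big].
\]
This is nondecreasing in $M$ and lies in $[0,t|A_0|^t]$. Hence $V(M+n)-V(M)\le\eta^2$ for some $M\in\{0,n,\dots,(r-1)n\}$, determined by the prior. Let $S$ be the first $M$ records, and put
\[
\kappa(x',a)=\E[\ell(z',a)\mid x',S],
\]
with value $0$ on tuples of probability zero. For $j=k$ this is a kernel, and we use it to define $\Phi$.

Martingale increments are orthogonal, so increments of $V$ are sums of mean squared changes in these conditional expectations. By exchangeability and Cauchy--Schwarz, for every $j\le t$ and every list $W$ of at most $n$ further records,
\begin{equation}\label{eq:pin}
\E\max_{a\in A_0^j}\big|\E[\ell(z',a)\mid x',S,W]-\kappa(x',a)\big|\le\eta .
\end{equation}

\paragraph{Step 2: the posterior is a no-signaling box.} Draw a list $W_1$ of $n_1$ further records. Let $x$ be their features and $\hat\mu$ the empirical distribution of $x$. Let $B$ be the box with features $x$ whose outcomes have the conditional law of the outcomes of $W_1$ given $(S,x)$.

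For a tuple $I$ of $j\le t$ distinct positions, apply \eqref{eq:pin} with $z'=z_I$ and with $W$ the rest of $W_1$. It shows that $\E_B[\ell(z_I,a)\mid y_{-I}]$ is within $\eta$ of $\kappa(x_I,a)$, in expected maximum over $a\in A_0^j$. By Jensen's inequality, so is $\E_B\ell(z_I,a)$. A uniform $I$ has a repetition with probability at most $t^2/n_1$.

Thus the left side of \eqref{eq:ns} for $j$-tuples, restricted to $a\in A_0^j$, has expectation at most $\omega$. Allowing all $a\in A^j$ adds at most $1/(2t)$. By Markov's inequality, with probability at least $1-\eps$, the box $B$ is $t$-no-signaling and also
\[
\E_{I\in[n_1]^k}\max_{a\in A_0^k}|\E_B\ell(z_I,a)-\kappa(x_I,a)|\le\zeta .
\]
In that event, \eqref{eq:poly} gives $|L_{B,g}(h')-\Phi_{\hat\mu}(g,h')|\le3\eps$ whenever $\hat\mu(g)\ge\gamma/2$. No-signaling compatibility then gives a predictor $h_B$, which we round to $A_0$, such that
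\begin{equation}\label{eq:hb}
\Phi_{\hat\mu}(g,h_B)\le\Phi_{\hat\mu}(g,h')+O(\eps)\qquad\text{for all }h'\text{ and all }g\text{ with }\hat\mu(g)\ge\gamma/2 .
\end{equation}
Outside that event, let $h_B$ be any fixed $A_0$-valued predictor.

\paragraph{Step 3: extending to all individuals.} Use the first $T$ features of $W_1$ as anchors for $\kappa$. The learner outputs $h$, the $\hat\mu$-average of $h_B$ on each cell.

Condition on $(D,S)$. The partition is $\zeta$-regular for $\mu$ with probability at least $1-\zeta$. Given $\hat\mu$, the anchors are drawn without replacement from the list $x$. Their law is within total variation $T^2/n_1$ of $\hat\mu^T$, so the partition is $\zeta$-regular for $\hat\mu$ with probability at least $1-\zeta-\eps$.

Next, condition on $(D,S)$ and the anchors. Consider the numbers $\mu(P)$ and $\E_{\mu^k}[\kappa(\cdot,a)\mathbf 1_{P_1\times\dots\times P_k}]$, indexed by cells and by $a$. There are at most $Q+(Q|A_0|)^k$ of them. Their $\hat\mu$-versions have bias at most $(kT+k^2)/n_1$, and bounded differences $k/n_1$ in the remaining features. For flat $g,h'$, both $\mu(g)$ and $\langle\kappa,f_{g,h'}\rangle_\mu$ are combinations of these numbers with coefficients in $[0,1]$.

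So, for large enough $n_1$, the following holds with probability at least $1-\eps$. For all flat $g,h'$ with $\mu(g)\ge\gamma$, we have $\hat\mu(g)\ge\gamma/2$ and $|\Phi_\mu(g,h')-\Phi_{\hat\mu}(g,h')|\le\eps$. For such $g,h'$, Lemma~\ref{lem:flat}(1) at level $\gamma/2$ and \eqref{eq:hb} give
\[
\Phi_\mu(g,h)\le\Phi_{\hat\mu}(g,h)+\eps\le\Phi_{\hat\mu}(g,h_B)+2\eps\le\Phi_\mu(g,h')+O(\eps).
\]
By Lemma~\ref{lem:flat}(2), with probability $1-O(\eps)$ overall,
\begin{equation}\label{eq:all}
\Phi_\mu(g,h)\le\Phi_\mu(g,h')+O(\eps)\qquad\text{for all }h'\text{ and all }g\text{ with }\mu(g)\ge\gamma .
\end{equation}

\paragraph{Step 4: from the posterior to the truth.} Let $f$ range over the weights $f_{g,h''}$ with $g\in\G$ and $h''\in\cH\cup\{h\}$. For $z'\in Z^k$ define
\[
R_f(z')=\sum_af^\otimes(x',a)\big(\ell(z',a)-\kappa(x',a)\big)\in[-1,1],
\]
\[
\Delta_f=\E_{D^k}R_f=\langle\ell,f\rangle_D-\langle\kappa,f\rangle_\mu .
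\]
The functions $R_f$ are determined by $(S,W_1)$. For the analysis only, draw a list $W_2$ of $s$ further $k$-tuples, and let $f^*$ maximize the absolute empirical mean of $R_f$ on $W_2$. By Hoeffding's inequality, with probability at least $1-\eps$ all the empirical means are accurate to $\zeta/2$. In that event $\max_f|\Delta_f|\le|\Delta_{f^*}|+\zeta$.

Let $z',z''$ be fresh $k$-tuples, and let $W=(W_1,W_2,z'')$, a list of $n$ records. Both $f^*$ and $R_{f^*}(z'')$ are determined by $(S,W)$. Conditioning on $(x',S,W)$ and applying \eqref{eq:pin},
\[
\E\Delta_{f^*}^2=\E[R_{f^*}(z')R_{f^*}(z'')]\le\eta\le\eps\zeta^2 .
\]
Hence $\max_f|\Delta_f|\le2\zeta$ with probability at least $1-2\eps$. By \eqref{eq:poly}, we then have $|L_{D_g}(h'')-\Phi_\mu(g,h'')|\le4\eps$ for all these pairs with $D(g)\ge\gamma$. Together with \eqref{eq:all}, this gives $\E\,\mathrm{reg}(D,h)=O(\eps)$.

\paragraph{Step 5: removing the prior.} We use the following minimax theorem \cite{Fan}. If $\mathcal K$ is compact and convex, $\mathcal P$ is convex, and a payoff on $\mathcal K\times\mathcal P$ is affine in each argument and continuous in the first, then $\min_{\mathcal K}\sup_{\mathcal P}=\sup_{\mathcal P}\min_{\mathcal K}$.

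The predictor space $\Omega=\Delta(A_0)^X$ is compact and metrizable in the product topology. Pointwise convergence of predictors gives convergence of the joint laws in total variation. So $\mathrm{reg}(D,\cdot)$ is continuous on $\Omega$, by \eqref{eq:tv}. Randomized learners form the compact convex set $\mathcal K=\Delta(\Omega)^{Z^m}$, with the product of the weak topologies. Expected regret is continuous on $\mathcal K$ by dominated convergence.

Taking $\mathcal P$ to be the finitely supported priors, we obtain one learner with expected regret $O(\eps)$ for every $D$. For accuracy $\eps'$ and confidence $1-\delta$, take $\eps$ to be a small constant times $\eps'\delta$ and apply Markov's inequality. \qed

\section{Proof of Theorem~\ref{thm:classes} (anonymous and tame losses)}\label{app:classes}

We prove learnability on average. Here ``bounded'' means bounded in terms of $L,\eps,\gamma$ and $N\ge|\G|,|\cH|$.

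\paragraph{Anonymous losses.} Discretize $\G$ and $\cH$ at level $(\eps,\gamma/4)$. Then $X$ splits into a bounded number of cells on which all of them are flat. Obtain $D^\circ$ from $D$ by moving each individual to a fixed representative of its cell. Compatibility gives an $(\eps,\gamma/4)$-competitive predictor for $D^\circ$, which we may take to be flat.

By anonymity, flat predictors have the same losses on flat groups under $D$ and $D^\circ$. So one of the boundedly many discretized flat predictors is $(O(\eps),\gamma/4)$-competitive for $D$. By Hoeffding's inequality and \eqref{eq:poly}, a bounded sample gives, with probability at least $1/2$, all group masses to within $\gamma/4$ and all relevant losses on groups of mass at least $\gamma/4$ to within $O(\eps)$. Output the candidate with the least estimated regret over the groups of estimated mass at least $\gamma/2$. It is $(O(\eps),\gamma)$-competitive.

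\paragraph{Tame losses.} Take $k,A_0$ as in Appendix~\ref{app:tools}. The class
\[
\mathcal F=\{z\mapsto\ell((z,w),a):w\in Z^{k-1},\ a\in A_0^k\}
\]
has finite pseudo-dimension. Therefore the empirical means of the functions $|\phi-\phi'|$, for $\phi,\phi'\in\mathcal F$, converge uniformly at a distribution-free rate \cite{Hau}.

Fix $\theta>0$ and draw a sample $S_0$ of size $m_0$. Classify the members of $\mathcal F$ by their values on $S_0$, to precision $\theta/2$. Let $\phi_0$ be a representative of the class of $\phi$. There are at most $N_0=\lceil2/\theta\rceil^{m_0}$ representatives, and for large $m_0$,
\begin{equation}\label{eq:cover}
\E\sup_{\phi\in\mathcal F}\E_D|\phi-\phi_0|\le\theta .
\end{equation}
List exactly $N_0$ representatives, repeating if necessary. Apply the argument of Step 1 in Appendix~\ref{app:suf} to them, with blocks of length one. For any $\eta>0$, it extends $S_0$ by at most $N_0/\eta^2$ records to a sample $S$ such that, for fresh records $z',z''$ and each representative,
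\[
\E\big|\E[\phi_0(z')\mid x',S,z'']-\E[\phi_0(z')\mid x',S]\big|\le\eta .
\]
Let $D'=\E[D\mid S]$. It has the same feature marginal as $D$, and it satisfies \eqref{eq:cover} by Jensen's inequality. The learner outputs a predictor $h$ that is $(\eps,\gamma)$-competitive for $D'$.

Let $f=f_{g,h''}$, with $g\in\G$ and $h''\in\cH\cup\{h\}$, and let $a\in A_0$. Put
\[
R(z)=f(x,a)\big(\phi_0(z)-\E_{D'}[\phi_0\mid x]\big).
\]
Because the marginals agree, $\E_DR=(\E_D-\E_{D'})[f(\cdot,a)\phi_0]$. Also $\E[(\E_DR)^2]=\E[R(z')R(z'')]\le\eta$. Hence
\[
\Gamma=\max_{f,a}\ \sup_{\phi\in\mathcal F}\big|(\E_D-\E_{D'})[f(\cdot,a)\phi]\big|
\]
has expectation at most $2\theta+N(N+1)|A_0|N_0\sqrt\eta$.

Replacing $D$ by $D'$ one coordinate at a time gives $|\langle\ell,f\rangle_D-\langle\ell,f\rangle_{D'}|\le k|A_0|\Gamma$. Choose $\theta$, and then $\eta$, so that this is at most $\eps\gamma^k$ with probability at least $1/2$. By \eqref{eq:poly}, $h$ is then $(O(\eps),\gamma)$-competitive for $D$. \qed

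\section{Proofs of Theorems~\ref{thm:poly} and~\ref{thm:exp} (rates for anonymous losses)}\label{app:rates}

\begin{lemma}\label{lem:test}
Let $C\subseteq\Delta(Y)$ be nonempty, and suppose that $C$ and its complement are convex. For each $\rho\in(0,1)$ there is $\psi:Y\to[-1,1]$ such that $\E_q\psi\le0$ for $q\in C$, and $\E_q\psi\ge\rho^2/4$ whenever $\TV(q,C)>\rho$.
\end{lemma}

\begin{proof}
Let $F=\{q:\TV(q,C)>\rho\}$. If $F$ is empty, take $\psi=0$. Otherwise we claim that $\TV(\mathrm{conv}\,F,C)\ge\rho^2/4$.

Suppose that a mixture $\sum_i\pi_iq_i$ of members of $F$ is closer than this to some $c\in C$. Apply the transition rule of an optimal coupling to each $q_i$. This gives $q_i'$ with $\sum_i\pi_iq_i'=c$ and $\sum_i\pi_i\TV(q_i,q'_i)<\rho^2/4$. The indices with $\TV(q_i,q_i')>\rho/2$ have total weight $\theta<\rho/2$. Let $q^*$ be the normalized mixture of their $q'_i$, chosen arbitrarily if $\theta=0$.

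Then $c$ is a mixture of the points $(1-\theta)q_i'+\theta q^*$ over the remaining indices. Each is within $\rho$ of $q_i$, and so lies outside $C$. This contradicts convexity of the complement, and proves the claim.

Hahn--Banach separation in $\ell_1(Y)$ now gives $\phi$ with $\|\phi\|_\infty\le1$ and $\E_q\phi-\E_c\phi\ge\rho^2/2$ for all $q\in F$ and $c\in C$. Take $\psi=(\phi-\sup_{c\in C}\E_c\phi)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{A local optimal rule.} Let $p(q)$ be the unique optimal prediction for one individual with outcome law $q$. The loss is jointly continuous in the prediction and in $q$, so $p$ is continuous in total variation.

As in \cite{RY}, the rule $h_p(x)=p(D(\cdot\mid x))$ is optimal for every $D$ supported on finitely many individuals. To see this, fix $h'$. Apply compatibility to the singleton groups and the whole population, with benchmarks $h_p$ and $h'$, and let $\eps\to0$. Along a subsequence, the solutions converge weakly at each individual, and their losses converge by continuity and \eqref{eq:tv}. The limit is $h_p$ by unambiguity, and it is no worse than $h'$ on $D$.

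Apply this to two individuals with $p(q)=p(q')$. By anonymity, the same prediction is optimal for every mixture of $q$ and $q'$, so $p$ has convex level sets. A continuous function on a segment with convex level sets is monotone. Hence the sets $\{p\le u\}$ and $\{p\ge u\}$, and their complements, are all convex.

\emph{The tests.} Put $\rho=\eps/k(\eps)$ and $r=\lceil\lambda/\eps\rceil$. Call $j\in[r]$ \emph{allowed} if $K_j=[\frac{j-1}r,\frac jr]$ meets the range of $p$. For allowed $j$, let $\psi_j^-$ and $\psi_j^+$ be the tests of Lemma~\ref{lem:test} for $\{p\le\frac jr\}$ and $\{p\ge\frac{j-1}r\}$. Our predictor outputs $j/r$, for an allowed $j$, with probability $h(j\mid x)$. Let $h'(i\mid x)$ be the probability that a benchmark $h'$ rounds up to $i/r$, where $i\in[r]$. There are at most $N=2r^2|\G||\cH|$ payoffs of the form
\[
g(x)\,h'(i\mid x)\,h(j\mid x)\,\psi_j^\pm(y)\in[-1,1].
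\]

\emph{The learner.} Fix $x$ and a mixture of these payoffs. Against any outcome law $q$, choosing $j$ with $p(q)\in K_j$ makes the expected mixture nonpositive. By the minimax theorem, some $h(\cdot\mid x)$ makes the mixture nonpositive for every $y$.

Run Hedge \cite{FS} on the $N$ payoffs for $m$ records, responding in each round with such a predictor. Hedge has average regret $O(\sqrt{\log N/m})$, so every payoff has empirical average at most this amount. Let $h$ be the average of the $m$ predictors. By Azuma's inequality, with probability $1-\delta$, every payoff of $h$ has expectation at most $\alpha=\gamma\rho^3/(4r^2)$ under $D$, for a suitable $m=O(\alpha^{-2}\log(N/\delta))$. This is the claimed sample size.

\emph{Competitiveness.} Fix $h'\in\cH$ and $g\in\G$ with $D(g)\ge\gamma$. Under $D_g$, draw $i\sim h'(\cdot\mid x)$ and $j\sim h(\cdot\mid x)$ independently. Let $\pi_{ij}$ be the probability of $(i,j)$, and $q_{ij}$ the conditional law of $y$. If $q_{ij}$ is farther than $\rho$ from either of the two sets for $j$, then $\gamma\pi_{ij}\rho^2/4\le\alpha$. Such pairs have total mass at most $\rho$. For them, choose any $q'_{ij}$ with $p(q'_{ij})\in K_j$.

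For every other pair, both sets contain a point within $2\rho$ of $q_{ij}$. By continuity, the segment between these points contains some $q'_{ij}$ with $p(q'_{ij})\in K_j$, and this point is also within $2\rho$ of $q_{ij}$.

Form a distribution with one individual for each $(i,j)$, with mass $\pi_{ij}$ and outcome law $q'_{ij}$. On it, the prediction $j/r$ is within $1/r$ of the optimal rule. Its loss therefore exceeds that of the prediction $i/r$ by at most $\lambda/r\le\eps$. Replacing the $q'_{ij}$ by the $q_{ij}$ moves the law by at most $3\rho$, and so changes each loss by at most $5\eps$, by \eqref{eq:tv}. By anonymity, and after undoing the rounding of $h'$, we get $L_{D_g}(h)\le L_{D_g}(h')+O(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{The loss.} Outcomes are cards $(u,b,w)$ over $U=\{0,1\}^d$. A prediction is a pair $(c,\beta)\in[d]\times\{0,1\}$. We place these $2d$ pairs at equally spaced points of $[0,1]$, including the endpoints, and read an intermediate value as the corresponding mixture of its two neighbors. Define
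\[
F=\sum_{j\le d}\Big(\Pr[c=j,\ \beta\ne b]-d\min_{\sigma\in\{0,1\}}\Pr[c=j,\ u_j\ne\sigma]\Big)_+\in[0,1],
\qquad L=(F^2-v)_+ .
\]
This loss is anonymous. It is an $O(d^2)$-Lipschitz function, in the maximum norm, of $v$ and $3d$ bounded means. Each of these means is $O(d)$-Lipschitz in the predictions. This gives the stated bounds on $\lambda$ and $k(\eps)$.

\emph{Compatibility.} For an individual with outcome law $q$, put $s_j(q)=\min_\sigma\Pr_q[u_j\ne\sigma]$. Predict a $c$ that maximizes $s_c(q)$, and the more likely value $\beta$ of $b$. We show that this local rule has loss $0$ on every distribution, and hence on every group.

By Lemma~\ref{lem:bell}, there is a function $b^*$ with $\Pr[b\ne b^*(u)]\le\sqrt v$. Let $u^*$ be the coordinatewise majority of $u$ under $q$. Then
\[
\Pr_q[\beta\ne b]\le\Pr_q[b\ne b^*(u^*)]\le\Pr_q[b\ne b^*(u)]+d\,s_c(q).
\]
Sum this over the individuals with $c=j$, weighted by their masses. A sum of minima is at most the minimum of the sums, so the $j$th term of $F$ is at most $\Pr[c=j,\ b\ne b^*(u)]$. Hence $F\le\sqrt v$ and $L=0$.

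\emph{The lower bound.} Take the uniform distribution on $n=2^d$ individuals, identified with $U$. Give $x$ the card $(x,b_x,w_x)$ of Lemma~\ref{lem:pr}, with uniform bits. Then $v=0$ on every group. Take the groups $g_{j,\sigma}=\{x:x_j=\sigma\}$ and the constant benchmarks $(1,0)$ and $(2,0)$. On $g_{j,\sigma}$, a benchmark $(j',0)$ with $j'\ne j$ has $F\le(1-d/2)_+=0$.

Suppose the learner sees at most $n/2$ records. As in Appendix~\ref{app:sep}, Hoeffding's inequality gives $\Pr_D[\beta\ne b]\ge1/5$ with probability at least $1-\exp(-n/200)>1/2$. In that event, some $(j,\sigma)$ satisfies
\[
\Pr_D[c=j,\ x_j=\sigma,\ \beta\ne b]\ge\frac1{10d}.
\]
On $g_{j,\sigma}$ the coordinate $u_j$ is constant, so $F\ge1/(5d)$ and $L\ge1/(25d^2)$. By averaging, the learner fails with probability greater than $1/2$ on some fixed distribution.
\end{proof}

\end{document}
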